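# Quantum memory and the cost of a spectral cutoff: an optimal copy–memory tradeoff for von Neumann entropy estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy estimators based on density matrix exponentiation use about $\lambda^{-2}\varepsilon^{-2}$ copies of a state with spectral cutoff $\lambda$, namely $\lambda^{-2}$ copies in each of $\varepsilon^{-2}$ circuits. We ask whether this product is necessary, and show that the answer depends on the quantum memory. With a memory the size of $s$ copies, the optimal copy number is
$$\tilde\Theta\left(\frac1{\lambda^2}+\frac1{s\lambda^2\varepsilon^2}\right)$$
for $\varepsilon\ge\lambda$, $s\le1/(16\lambda)$, and dimension at least a fixed power of $1/\lambda$. The lower bound allows arbitrary operations, a memory that stays coherent throughout, and unlimited classical storage. The matching algorithm finds the cutoff by itself. For rank $r$, we improve the copy requirement with one stored copy from $\tilde O(r^2\varepsilon^{-4})$ to $\tilde O(r^2\varepsilon^{-2})$. For $\varepsilon\ge1/r$ this is optimal, although unrestricted memory achieves $\tilde O(r^2\varepsilon^{-1})$.

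## I. Introduction

### A. Background

Density matrix exponentiation (DME) [1] turns copies of an unknown state $\rho$ into the evolution $e^{i\omega\rho}$. Each copy interacts once with a target register and is then discarded. A DME circuit can therefore process many copies while storing little more than one.

Kato et al. [2] combine virtual DME [3] with a search for a spectral cutoff $\lambda$, below which the eigenvalues have negligible weight. They estimate the von Neumann entropy to accuracy $\varepsilon$ from $\tilde O(\lambda^{-2}\varepsilon^{-2})$ copies. For rank $r$, their worst-case bound is $\tilde O(r^2\varepsilon^{-4})$.

The first bound is the product of the copies per circuit and the number of shots. Each factor has a natural lower bound, but that does not show that the factors must multiply. This raises our question: *does every shot need its own copies, and how much quantum memory does it take to share them?*

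### B. Summary of the work

We show that $s$ stored targets can share one stream of copies and still give almost uncorrelated outcomes. This divides the product by $s$.

We then prove that no other use of the same number of qubits does better. The difficulty is that a memory need not store copies. It may hold an arbitrary encoding of everything it has seen. Our main tool (Lemma 3) shows that the relevant operator inequalities need only be checked on $O(s)$ past copies at a time.

### C. Relation to prior works

With unrestricted memory, the optimal copy complexity in terms of the dimension is known [4, 5]. Weak Schur sampling uses $O(r^2/\varepsilon+\varepsilon^{-2}\log^2r)$ copies for rank $r$ [6].

Memory lower bounds for purity problems are known without quantum memory [7], with a memory that is reset after two copies [8, 9], and with a small persistent memory [10]; see also the general framework of Ref. [11]. To our knowledge, these give no nontrivial bound for spectral properties once a whole copy fits in memory. Bounds for measurements on separate blocks [12] do not cover a register that interacts coherently with a long stream. Classical streaming analogues appear in Refs. [13, 14].

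We borrow several ideas. Jucys–Murphy products for random projectors are used for lower bounds in Ref. [15]. Our variance calculation parallels the Hoeffding decomposition of Ref. [4]. Appendix A adapts the multi-level, variable-time allocation that gives $\tilde O(r/\varepsilon)$ purified queries in Ref. [16]. It also uses random-time filters [17] and the signed simulation of Ref. [3], in a Poisson form similar to Ref. [18].

## II. Preliminary

### A. Problem setup

Let $\rho$ be a state on $\mathbb C^N$ with eigenvalues $p_a$, where $N$ is a power of two, and let $S(\rho)=-\operatorname{tr}[\rho\log\rho]$. As in Ref. [2], put
$$C(x)=\sum_{p_a\le x}p_a,\qquad\lambda_\eta=\sup\{x\in(0,1]:C(x)\le\eta\}.$$

A *streaming algorithm* has a memory $\mathcal M$ of $Q$ qubits and an unlimited classical record. At each step it receives one copy and applies an instrument from $\mathcal M\otimes\mathbb C^N$ to $\mathcal M$. The instrument is arbitrary and may depend on the record. We say that the algorithm has *$s$ registers* if $Q=s(\log_2N+1)$, which is room for $s$ copies and $s$ control qubits.

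Let $n(\lambda,\varepsilon,s)$ be the least number of copies with which such an algorithm estimates $S(\rho)$ to error $\varepsilon$, with probability at least $2/3$, for every state whose nonzero eigenvalues are at least $\lambda$. Tildes hide logarithmic factors.

### B. Swaps and reference registers

We write $(u\,v)$ for the swap of registers $u$ and $v$. If $A$ and $B$ do not act on $v$, then
$$\operatorname{tr}_v[A\,(u\,v)\,B\,\rho_v]=A\rho_uB.\tag{1}$$

For each label $u$, let $X_u$ and $R_u$ be copies of $\mathbb C^N$, with maximally entangled unit vector $\Phi_u$. A set as a subscript denotes the tensor product over its elements. For an operator $Y$ acting on $R_D$ and possibly other systems, define
$$\|Y\|_D=N^{|D|}\,\|Y^{\mathsf T_D}\|,$$
where $\mathsf T_D$ is the partial transpose on $R_D$. This norm is invariant under adjoints, and $\|AY\|_D\le\|A\|\|Y\|_D$ if $A$ does not act on $R_D$.

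The size of the memory enters only through the next lemma. It rests on the standard fact that a vector of small Schmidt rank has small overlap with a maximally entangled vector.

**Lemma 1 (Memory bottleneck).** *Let $D_1,\dots,D_j$ partition $[k]$, and let $Y_i$ act on $\mathcal M\otimes R_{D_1\cup\dots\cup D_i}$. Then*
$$\|Y_1\cdots Y_j\|\le\sqrt{2^Q/N^k}\,\prod_i\|Y_i\|_{D_i}.$$

*Proof.* Apply $Y_j^\dagger\cdots Y_1^\dagger$ to a unit vector $\psi\in\mathcal M\otimes R^{\rm in}_{[k]}$. Let $A_i=N^{|D_i|}(Y_i^\dagger)^{\mathsf T_{D_i}}$, with $R_{D_i}$ renamed $X_{D_i}$. Comparing matrix elements gives
$$Y_i^\dagger=\langle\Phi|_{X_{D_i}R^{\rm in}_{D_i}}\;A_i\;|\Phi\rangle_{X_{D_i}R^{\rm out}_{D_i}}.$$
Later factors may act on $R^{\rm out}_{D_i}$, but not on $X_{D_i}$ or $R^{\rm in}_{D_i}$. Hence all the bras can be postponed to the end.

Before they are applied, the vector has norm at most $\prod_i\|A_i\|$, and nothing has acted on $R^{\rm in}_{[k]}$. It is therefore fixed by the support projector $\Pi$ of the marginal of $\psi$ on $R^{\rm in}_{[k]}$. Finally, $\|\langle\Phi|\Pi\|^2=\operatorname{tr}\Pi/N^k\le2^Q/N^k$. ∎

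## III. Results overview

Table I summarizes the results.

| Promise | Memory | Earlier upper bound | This work |
|---|---|---|---|
| cutoff $\lambda$ | $s$ registers | $\lambda^{-2}\varepsilon^{-2}$ [2] | $\tilde\Theta(\lambda^{-2}+\lambda^{-2}\varepsilon^{-2}/s)$, Theorem 7 |
| rank $r$ | $O(1)$ registers | $r^2\varepsilon^{-4}$ [2] | $\tilde\Theta(r^2\varepsilon^{-2})$, Theorem 8 |
| rank $r$ | unrestricted | $r^2\varepsilon^{-1}$ [6] | this rate needs $\tilde\Omega(1/\varepsilon)$ registers |

*Table I. Copy requirements up to logarithms, for $\varepsilon\ge\lambda$ or $\varepsilon\ge1/r$, in the ranges stated in the theorems.*

The lower bound compares *flat* states $P/r$ and $P'/r'$, where $P$ and $P'$ are projectors of ranks $r$ and $r'$. Their entropies differ by $\log(r'/r)$.

To see the mechanism, suppose that the memory literally held $m$ copies. In large dimension, a new copy $v$ would reveal the rank through the factor $1+J/r$, where $J=\sum_u(u\,v)$ runs over the stored copies. Since $J$ has variance about $m$, each step would give information about $m(1/r-1/r')^2$. Section IV proves this bound for an arbitrary memory.

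Section V gives the matching algorithm. It keeps the identification and estimation stages of Ref. [2], and runs both on a shared stream.

## IV. Lower bound for bounded quantum memory

### A. Construction of the acceptance operators

Fix an algorithm that reads $n$ copies and then accepts or rejects. For a record $h$ after $t$ steps, let $F=\{t+1,\dots,n\}$. Let $E_h$ be the operator on $\mathcal M\otimes X_F$ that gives the probability of eventual acceptance. If $\{\mathcal I_{h,y}\}_y$ is the next instrument, then
$$0\le E_h\le I,\qquad E_h=\sum_y\mathcal I_{h,y}^\dagger(E_{hy}).$$
For continuous outcomes the sum is an integral.

Let $T$ be a set of at most $r$ labels disjoint from $F$. These stand for past copies. On $R_{T\cup F}$ define
$$K_r^{T,F}=\sum_\pi r^{-|\pi|}\pi.$$
The sum is over permutations of $T\cup F$ in which no cycle contains two elements of $T$, and $|\pi|$ is the least number of transpositions with product $\pi$. This operator commutes with permutations of $T$. We need two more properties.

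First, for $v\in F$,
$$K_r^{T,F}=K_r^{T\cup v,\,F\setminus v}\,(1+J/r),\qquad J=\sum_{u\in T}(u\,v).\tag{2}$$
Indeed, if $v$ shares a cycle with $u\in T$, then multiplication by $(u\,v)$ separates them and lowers $|\pi|$ by one.

Second, give the elements of $T$ distinct colours in $[r]$, and colour $F$ independently and uniformly. Let $\Sigma(C)\ge0$ be the sum of all permutations of a set $C$. Then
$$K_r^{T,F}=\mathbb E\prod_{\text{colour classes }C}\Sigma(C).\tag{3}$$
This holds because an allowed permutation preserves colours with probability $r^{-|\pi|}$, and any other permutation never does.

We study the Hermitian operators
$$B^T_{h,r}=\langle\Phi_F|\,E_h\otimes K_r^{T,F}\,|\Phi_F\rangle\quad\text{on }\mathcal M\otimes R_T.$$
For any family $H^T$ and disjoint sets $T,D$, define the mixed difference
$$\Delta_DH^T=\sum_{D'\subseteq D}(-1)^{|D\setminus D'|}H^{T\cup D'},$$
where operators are extended by the identity.

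**Lemma 2 (Size of the differences).** *If $D\ne\emptyset$, $|T\cup D|\le r$ and $N\ge2n^2$, then $\|\Delta_DB_{h,r}^T\|_D\le2n^{2|D|}$.*

*Proof.* Use Eq. (3) with distinct colours on $T\cup D$, and fix the colouring. For $u\in D$, let $C_u\subseteq F$ be the positions with the colour of $u$. Taking the difference replaces the factor of that colour by
$$\Sigma(C_u\cup u)-\Sigma(C_u)=\sum_{v,v'\in C_u}(u\,v)\,\Sigma(C_u\setminus v)\,(v\,v'),$$
where $(v\,v)=I$. We obtain at most $n^{2|D|}$ terms of the form
$$\Big\langle\Phi_F\Big|\,E_h\otimes\Big[\prod_{u\in D}(u\,v_u)\Big]P\,\pi\,\Big|\Phi_F\Big\rangle.$$
Here $\pi$ permutes $F$. Writing $F'=F\setminus\{v_u:u\in D\}$, the operator $P\ge0$ is a product of $\Sigma$'s over disjoint subsets of $T\cup F'$, each containing at most one element of $T$.

Move $\pi$ through $|\Phi_F\rangle$ to the $X$ registers. This replaces $E_h$ by a contraction $E'$. Put $A=\langle\Phi_{F'}|E'\otimes P|\Phi_{F'}\rangle$. Since $P\ge0$,
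$$\|A\|\le\|\langle\Phi_{F'}|P|\Phi_{F'}\rangle\|\le(1+n/N)^n\le2.$$
For the middle inequality, the normalized trace of $\Sigma(C)$ over one element $v$ is $(1+(|C|-1)/N)\,\Sigma(C\setminus v)$.

Contracting the remaining $\Phi_{v_u}$ with the swaps gives $N^{-|D|}A^{\mathsf T_D}$, with $X_{v_u}$ renamed $R_u$. Each term thus has $\|\cdot\|_D\le2$. Summing the terms and averaging over colourings finishes the proof. ∎

### B. Positivity from small sets of copies

**Lemma 3 (Extension of positivity).** *For $T\subseteq[k]$, let $H^T$ be Hermitian on $\mathcal M\otimes R_T$. Suppose that $H^T\ge0$ for all $T\neq[k]$, and that $\|\Delta_DH^T\|_D\le\kappa\ell^{|D|}$ for all disjoint $T$ and $D\ne\emptyset$. If $0<\delta\le1$ and*
$$2^Q<\left(\frac{N\delta^2}{k^2\ell^2}\right)^k,$$
*then $H^{[k]}\ge-\kappa\delta$.*

*Proof.* Suppose that $H^{[k]}\psi=-\mu\psi$ for a unit vector $\psi$ and some $\mu>\kappa\delta$. For every $T\ne[k]$, Möbius inversion gives
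$$H^{[k]}=H^T+\sum_{\emptyset\ne D\subseteq[k]\setminus T}\Delta_DH^T.$$
Consequently,
$$\psi=\sum_{\emptyset\ne D\subseteq[k]\setminus T}Y_{T,D}\,\psi,\qquad Y_{T,D}=-(H^T+\mu)^{-1}\Delta_DH^T.\tag{4}$$
The inverse has norm at most $1/\mu$ and does not act on $R_D$. Hence $\|Y_{T,D}\|_D\le(\ell/\delta)^{|D|}$.

Start from Eq. (4) with $T=\emptyset$. In each term, substitute Eq. (4) again, with $T$ the union of the sets already chosen, until that union is $[k]$. The result is
$$\psi=\sum_{(D_1,\dots,D_j)}Y_{\emptyset,D_1}Y_{D_1,D_2}\cdots Y_{D_1\cup\dots\cup D_{j-1},D_j}\,\psi,$$
summed over the at most $k^k$ ordered partitions of $[k]$. Lemma 1 now gives $1\le(k\ell/\delta)^k\sqrt{2^Q/N^k}<1$, a contradiction. ∎

### C. Backward induction

**Theorem 4 (Distinguishing flat states).** *Let $k\ge1$ and $2k\le r<r'\le N$ be integers. Suppose that a streaming algorithm reads $n$ copies and that*
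$$2^Q<\left(\frac{N}{10^6k^2n^6}\right)^k.\tag{5}$$
*If it accepts every flat state of rank $r$ and rejects every flat state of rank $r'$, each with probability at least $2/3$, then*
$$nk\left(\frac1r-\frac1{r'}\right)^2\ge\frac1{20}.$$

*Proof.* Condition (5) implies $N>10^6k^2n^6$. Put
$$w=\frac1r-\frac1{r'},\qquad\beta=1+\frac kN+4kw^2,\qquad\delta=\frac1{1000n}.$$
Define $e_n=0$ and $e_t=(1+k/N)e_{t+1}+2\delta$. We claim that for every record $h$ of length $t$, every $|T|\le k$ and all $a,b>0$,
$$aB^T_{h,r}-bB^T_{h,r'}\le\beta^{n-t}\frac{a^2}{4b}+e_t(a+b).\tag{6}$$
For $t=n$ both operators equal $E_h$, and the claim follows from $\max\{a-b,0\}\le a^2/(4b)$. Assume it for $t+1$.

*Sets with $|T|<k$.* Let $v=t+1$ and $Y_r=\sum_y\mathcal I^\dagger_{h,y}(B^{T\cup v}_{hy,r})$. By Eq. (2),
$$B^T_{h,r}=\langle\Phi_v|Y_r(1+J/r)|\Phi_v\rangle.$$
The adjoint instrument is completely positive and unital, so $Y_r$ and $Y_{r'}$ satisfy the inequality (6) for time $t+1$. Both commute with $J$, and $\|J\|\le k\le r/2$.

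On the eigenspace $J=c$, use that inequality with the positive coefficients $a(1+c/r)$ and $b(1+c/r')$. Adding over the eigenspaces gives
$$\begin{aligned}aY_r(1+J/r)-bY_{r'}(1+J/r')\le{}&\beta^{n-t-1}\frac{a^2}{4b}\,\frac{(1+J/r)^2}{1+J/r'}\\&+e_{t+1}\big[a(1+J/r)+b(1+J/r')\big].\end{aligned}$$
Moreover,
$$\frac{(1+J/r)^2}{1+J/r'}=1+\Big(\frac2r-\frac1{r'}\Big)J+\frac{w^2J^2}{1+J/r'}\le1+\Big(\frac2r-\frac1{r'}\Big)J+2w^2J^2,$$
and
$$\langle\Phi_v|J|\Phi_v\rangle=\frac{|T|}N,\qquad\langle\Phi_v|J^2|\Phi_v\rangle=|T|+\frac1N\sum_{u\ne u'\in T}(u\,u')\le2k.$$
Compressing by $\Phi_v$ proves Eq. (6), with $e_t-2\delta$ in place of $e_t$.

*Sets with $|T|=k$.* For $T'\subseteq T$, let
$$H^{T'}=\beta^{n-t}\frac{a^2}{4b}+(e_t-2\delta)(a+b)-aB^{T'}_{h,r}+bB^{T'}_{h,r'}.$$
We have just shown that $H^{T'}\ge0$ for proper subsets. By Lemma 2 and Eq. (5), Lemma 3 applies with $\kappa=2(a+b)$ and $\ell=n^2$. It gives $H^T\ge-2\delta(a+b)$, which completes the induction.

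*Acceptance probabilities.* Let $E$ be the acceptance operator on the $n$ copies. On the initial memory state, $B^\emptyset_{\emptyset,r}$ has expectation $N^{-n}\operatorname{tr}[EK_r^{\emptyset,[n]}]$. By Eq. (2), $K_r^{\emptyset,[n]}=\prod_t(1+J_t/r)$, where $J_t=\sum_{u<t}(u\,t)$.

For a Haar-random projector $P$ of rank $r$, Schur–Weyl duality and the hook-content formula give the standard identity (see Ref. [15])
$$\mathbb E\,(P/r)^{\otimes n}=\prod_{t=1}^n\frac{1+J_t/r}{N+J_t}.$$
Since $\|\prod_t(1+J_t/N)-1\|\le e^{n^2/N}-1$, the expectation above is within $2\cdot10^{-6}$ of the mean acceptance probability. The same holds for $r'$.

Take $t=0$ and $a=b=1$ in Eq. (6). As $e_0<0.003$, we obtain
$$\tfrac13\le\tfrac14\exp(10^{-6}+4nkw^2)+0.01.$$
The right side is below $0.32$ if $nkw^2<1/20$. ∎

## V. Estimation with shared copies: application to von Neumann entropy

Both stages of our algorithm use a smooth version of $C(1/\sigma)$, namely
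$$\Gamma(\sigma)=\operatorname{tr}\big[\rho\,e^{-\sigma^2\rho^2/2}\big].$$
Let $\nu$ be a distribution on $(0,\sigma_1]$, and set $L=\max\{4\sigma_1^2,s\}$.

**Algorithm 1 (One shared stream).**

1. Store $s$ copies as targets, each with a control qubit in $|+\rangle$.
2. Independently for each target $j$, draw $\sigma\sim\nu$ and then $\omega_j\sim\mathcal N(0,\sigma^2)$. Put $\theta_j=\arctan(\omega_j/L)$.
3. Read $K\sim\operatorname{Poisson}(L)$ further copies. For each such copy $t$, apply the controlled gates $e^{i\theta_j(j\,t)}$ for $j=1,\dots,s$, and discard $t$.
4. Measure the controls in the $\pm$ basis, with outcomes $x_j=\pm1$. Return the mean of the values $y_j=x_j\cos^{-K}\theta_j$.

**Lemma 5 (Sharing copies).** *Algorithm 1 uses $s$ registers and at most $4\sigma_1^2+2s$ copies on average. Its output has mean $\bar\Gamma=\mathbb E_\nu\Gamma(\sigma)$ and variance at most $5/s$.*

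*Proof. Mean and second moment.* Gates with different $j$ and different $t$ commute. The circuit therefore equals $s$ successive Hadamard tests of the unitaries $W_j=\prod_te^{i\theta_j(j\,t)}$. Each $W_j$ commutes with the product of the input states. A test whose outcome is ignored thus leaves that state unchanged.

Write $\Omega=\rho^{\otimes K}$ and, with $0$ denoting a target,
$$A=\mathbb E_\omega\operatorname{tr}_0\Big[\rho_0\prod_{t}\Big(1+\frac{i\omega}L(0\,t)\Big)\Big].$$
This operator acts on the stream and commutes with $\Omega$. By Eq. (1) and $\mathbb E_K(1+i\omega\rho/L)^K=e^{i\omega\rho}$, we have $\mathbb Ey_j=\mathbb E_K\operatorname{tr}[A\Omega]=\bar\Gamma$. Also
$$\mathbb Ey_j^2=\mathbb E(1+\omega^2/L^2)^K=\mathbb Ee^{\omega^2/L}\le\sqrt2.$$

*Covariance.* Put $A'=(A+A^\dagger)/2-\bar\Gamma$. For $i<j$, the tests between $i$ and $j$ induce a channel $\mathcal D$ on the stream with $\mathcal D(\Omega)=\Omega$, and
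$$\operatorname{Cov}(y_i,y_j)=\mathbb E_K\operatorname{tr}[A'\,\mathcal D(A'\Omega)].$$
Cauchy–Schwarz and $\mathcal D^\dagger(A')^2\le\mathcal D^\dagger(A'^2)$ bound this by $\mathbb E_K\operatorname{tr}[A'^2\Omega]$. Since $A$ commutes with $\Omega$, this is at most
$$V=\mathbb E_K\operatorname{tr}[(A-\bar\Gamma)^\dagger(A-\bar\Gamma)\Omega].$$
We show that $V\le3/L$. By convexity, it suffices to treat a fixed $\sigma$.

Regard the copies as the points of a rate-$L$ Poisson process on $[0,1]$. Expand both products in $A^\dagger A$, and group the terms by the points $t_1<\dots<t_m$ that occur in both. The expectation of a sum over distinct points is an integral against $L\,dt$ for each point [19]. By Eq. (1), the points that occur in only one product sum to $e^{i\omega\tau\rho_0}$ on a gap of length $\tau$. The sums converge absolutely because $L>\sigma^2$. The term $m=0$ is $\bar\Gamma^2$, so
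$$V=\sum_{m\ge1}L^{-m}\int_{t_1<\dots<t_m}\operatorname{tr}[G_t^\dagger G_t\,\rho^{\otimes m}]\,dt,$$
where
$$G_t=\mathbb E_\omega(i\omega)^m\operatorname{tr}_0\big[\rho_0\,e^{i\omega(1-t_m)\rho_0}(0\,m)\cdots e^{i\omega(t_2-t_1)\rho_0}(0\,1)\,e^{i\omega t_1\rho_0}\big].$$

Let $f(x)=e^{-\sigma^2x^2/2}$ and $u=1-t_m+t_1$. In the eigenbasis of $\rho$,
$$G_t|a_1,\dots,a_m\rangle=p_{a_m}f^{(m)}(\bar x)\,|a_m,a_1,\dots,a_{m-1}\rangle,$$
where $\bar x=up_{a_m}+\sum_{l<m}(t_{l+1}-t_l)p_{a_l}\ge up_{a_m}$. The Hermite bound $|\mathrm{He}_m(x)|\le\sqrt{m!}\,e^{x^2/4}$ [20] gives
$$f^{(m)}(\bar x)^2\le\sigma^{2m}\,m!\,e^{-\sigma^2u^2p_{a_m}^2/2}.$$

The integration region has volume $1/m!$. For $m\ge2$, the uniform distribution on it gives $u$ the density $m(m-1)u(1-u)^{m-2}\le m^2u$. Hence, for every $p$,
$$\mathbb E_u\big[p^2e^{-\sigma^2u^2p^2/2}\big]\le m^2/\sigma^2.$$
This also holds for $m=1$, where $u=1$. Therefore
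$$V\le\sigma^{-2}\sum_{m\ge1}m^2(\sigma^2/L)^m\le3/L.$$
The output has variance at most $\sqrt2/s+3/L\le5/s$. ∎

By averaging independent runs, and using fewer targets when $s$ is large, we reach any variance $v\le1$ with expected copy number
$$O\left(\sigma_1^2+\frac{\sigma_1^2}{sv}+\frac1v\right).\tag{7}$$

**Lemma 6 (Adaptive entropy estimation).** *Let $0<\varepsilon\le1/2$, and let $\bar r$ be any upper bound on the rank, such as $N$. Choose $\eta=\tilde\Theta(\varepsilon)$ with $\eta(1+\log(\bar r/\eta))\le\varepsilon/4$. There is an algorithm with $s$ registers which, with probability at least $2/3$, estimates $S(\rho)$ to error $\varepsilon$ and uses*
$$\tilde O\left(\lambda^{-2}+\lambda^{-2}\varepsilon^{-2}/s+\varepsilon^{-2}\right)$$
*copies, where $\lambda=\lambda_{\eta/2}$. The algorithm is not told $\lambda$.*

*Proof.* The function $\Gamma$ is decreasing, and
$$\Gamma(\sigma)\le\bar r/\sigma,\qquad\Gamma(\sigma)\le\eta/2+e^{-\sigma^2\lambda^2/2}.\tag{8}$$

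*Identification.* For $\sigma=1,2,4,\dots$, estimate $\Gamma(\sigma)$ to error $\eta/8$. Stop at the first value $\sigma_1$ whose estimate is at most $7\eta/8$. By Eq. (8), only $O(\log(\bar r/\eta))$ rounds are needed. Taking medians makes all of them accurate with probability $0.95$. On that event,
$$\Gamma(\sigma_1)\le\eta,\qquad\sigma_1\le2\sqrt{2\log(4/\eta)}\,/\lambda.$$

*Estimation.* Frullani's integral gives
$$S(\rho)=\int_0^\infty\big(\Gamma(\sigma)-e^{-\sigma^2/2}\big)\frac{d\sigma}\sigma,$$
with a nonnegative integrand. The range $\sigma<\sqrt\varepsilon$ contributes at most $\varepsilon/4$. The range $\sigma>\sigma_1$ contributes at most $\int_1^\infty\min\{\eta,\bar r/\sigma\}\,d\sigma/\sigma\le\varepsilon/4$.

For the rest, use Lemma 5 with $\nu$ log-uniform on $[\sqrt\varepsilon,\sigma_1]$, and take $v=\varepsilon^2/(80\log^2(\sigma_1/\sqrt\varepsilon))$. By Chebyshev's inequality, the error in this part of the integral is at most $\varepsilon/2$ with probability $0.95$. Equation (7) and Markov's inequality bound the copies in both stages, except with probability $0.1$. ∎

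**Theorem 7 (Copy–memory tradeoff).** *There is a constant $\varepsilon_0>0$ such that, for $\lambda\le\varepsilon\le\varepsilon_0$, $N\ge\lambda^{-60}$ and $1\le s\le1/(16\lambda)$,*
$$n(\lambda,\varepsilon,s)=\tilde\Theta\left(\frac1{\lambda^2}+\frac1{s\lambda^2\varepsilon^2}\right).$$
*The hidden factors are powers of $\log(1/\lambda)$, and the lower bound $\Omega(1/(s\lambda^2\varepsilon^2))$ has none. If $\varepsilon\ge\sqrt\lambda$, the formula holds for every $s\ge1$.*

*Proof.* For the upper bound, use Lemma 6 with $\bar r=1/\lambda$, and abort if the copy bound is exceeded. The promise gives $\lambda_{\eta/2}\ge\lambda$, and $\varepsilon^{-2}\le\lambda^{-2}$.

For the second term of the lower bound, take $\varepsilon_0\le0.01$. We may assume $n\le\lambda^{-4}$. Put
$$r'=\lfloor1/\lambda\rfloor,\qquad r=\lceil r'e^{-2\varepsilon}\rceil-1.$$
Flat states of these ranks satisfy the promise. Their entropies differ by more than $2\varepsilon$, so an estimator distinguishes them. Also $r\ge1/(2\lambda)$ and $r'-r\le3\varepsilon/\lambda$, which gives $1/r-1/r'\le12\varepsilon\lambda$.

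Set $k=4s$. Then $2k\le r$, $2^Q\le N^{k/2}$ and $10^6k^2n^6<\lambda^{-30}\le\sqrt N$. Thus Eq. (5) holds, and Theorem 4 yields
$$n\ge\frac1{11520\,s\lambda^2\varepsilon^2}.\tag{9}$$

For the first term we use Wang's theorem [5, Theorem 1.2]: estimating the entropy of a $d$-dimensional state to a sufficiently small constant error requires $\Omega(d^2/\log^4d)$ copies, even with unrestricted memory. Mixing such a state with $I/d$, with weight $c/\log d$, changes its entropy by an arbitrarily small constant when $c$ is small. It also makes all $d$ eigenvalues at least $c/(d\log d)$. Choosing $d=\Theta(1/(\lambda\log(1/\lambda)))$ gives $n=\tilde\Omega(\lambda^{-2})$ for every $s$. This term dominates when $\varepsilon\ge\sqrt\lambda$ and $s>1/(16\lambda)$. ∎

## VI. Impact of the memory

*Small memory.* In the range of Theorem 7, no algorithm with polylogarithmically many registers improves the bound $\lambda^{-2}\varepsilon^{-2}$ of Ref. [2] by more than logarithms.

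*Enough memory.* For $\varepsilon\ge\sqrt\lambda$, the whole estimation can be done with the $\tilde O(\lambda^{-2})$ copies of a single circuit. For this, $\tilde\Theta(\varepsilon^{-2})$ registers are necessary and sufficient.

*Flat spectrum.* On a flat state of rank $r$, the average of all swaps among $s+1$ copies has mean $1/r$ and variance at most $2/s^2$. Repeating this measurement distinguishes ranks $r$ and $r'$ with $O(s+1/(sw^2))$ copies, where $w=1/r-1/r'$. Theorem 4 is therefore tight up to a constant. All Rényi entropies of a flat state are equal, so Eq. (9) holds for every Rényi order.

*Bounded rank.* Taking $\lambda=1/r$ in Eq. (9) gives $ns=\Omega(r^2/\varepsilon^2)$ for $s\le r/16$. Reaching the unrestricted rate $\tilde O(r^2/\varepsilon)$ thus needs $\tilde\Omega(1/\varepsilon)$ registers. Appendix A matches the bound for $s=1$.

## VII. Conclusion

In the range of Theorem 7, the product of copies per circuit and shots is a real cost when the memory is small. Each additional register lets one more shot use the same copies, and no encoding of the memory does better.

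The lower bound needs $\varepsilon\ge\lambda$ because ranks are integers, and we have not determined the tradeoff for smaller $\varepsilon$. The exponent in the condition on $N$ is not optimized.

Under a rank promise alone, our bounds match for polylogarithmically many registers, and larger memories remain open. Eigenvalues of size $\varepsilon/r$ may be hard to resolve even when many targets share a stream. We conjecture, without proof, that the cost stays near $r^2/\varepsilon^2$ until $s$ is a power of $r$.

## Appendix A: Application to states of bounded rank

**Theorem 8 (Rank-$r$ entropy estimation).** *For $r\ge2$ and $0<\varepsilon\le1/2$, the entropy of a state of rank at most $r$ can be estimated to error $\varepsilon$, with probability at least $2/3$, using one register and $O(r^2\varepsilon^{-2}\log^3(r/\varepsilon))$ copies. If $1/r\le\varepsilon\le\varepsilon_0$ and $N\ge r^{60}$, an algorithm with $s\le r/16$ registers needs $\Omega(r^2/(s\varepsilon^2))$ copies.*

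The lower bound is Eq. (9). For the upper bound, we pass a target through increasingly fine filters. The mean number that it passes determines the entropy, and few targets reach the expensive filters.

### 1. Preparation

Let $b=\varepsilon/(C_0r)$ for a large constant $C_0$. Put $\Lambda=\lceil2\log_2(1/b)\rceil$ and $g=1/(250\Lambda)$.

Let $Z$ act on the control qubit. Let $\mathcal K$ be the channel that applies $Z$ and replaces the target by a fresh copy. By Eq. (1), the gate $e^{i\theta Z\otimes(0\,t)}$ on a fresh copy $t$ induces the channel
$$\mathcal U=\cos^2\theta\;\mathrm{id}+i\sin\theta\cos\theta\,[Z\otimes\rho,\cdot\,]+\sin^2\theta\;\mathcal K.$$
Given $\omega>0$, choose $\tan\theta=g/\omega$ and $L=g+\omega^2/g$. For unit time, apply $\mathcal U$ at Poisson rate $L$ and $\mathcal K$ at rate $g$. The averaged evolution is
$$\exp\big(i\omega[Z\otimes\rho,\cdot\,]+2g(\mathcal K-\mathrm{id})\big).\tag{10}$$
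If we give each direct application of $\mathcal K$ a sign $-1$ and multiply by $e^{2g}$, the weighted average is exactly $\exp(i\omega[Z\otimes\rho,\cdot\,])$.

A *test at scale $\sigma$* prepares the control in $|+\rangle$ and runs this process with $\omega=|\mathcal N(0,\sigma^2/4)|$. It passes if the control is then measured as $+$. It uses $2g+\sigma^2/(4g)$ copies on average.

A *stage* consists of seven tests, all of which must pass. In the weighted average, an eigenvalue $x$ passes a stage with probability $H(\sigma x)$, where
$$H(u)=\left(\frac{1+e^{-u^2/2}}2\right)^7.$$
We have $1-H(u)\le7u^2/4$, and $H(u)\le1/4$ for $u\ge1$.

A *run* takes a fresh target and draws $\xi$ uniformly from $[0,1]$. It performs stages at scales $\sigma_l=2^{l-\xi}b$ for $l=1,2,\dots$, stopping at the first failure.

### 2. Survival probabilities

Fix $\xi$. Let $m_l$ be the actual, unweighted probability of passing the first $l$ stages. We show that
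$$m_l\le3r/\sigma_l.\tag{11}$$

Equation (10) is the ideal evolution interrupted at rate $2g$ by replacements of the target. Let $\mu_l(a)$ be the probability of passing $l$ stages with the target in eigenvector $a$. Then
$$\mu_l(a)\le H(\sigma_lp_a)\,\mu_{l-1}(a)+14g\,m_{l-1}\,p_a.$$
Counting the stages with $\sigma_jx\ge1$ gives
$$\prod_{i<j\le l}H(\sigma_jx)\le4^{i-l}+\min\{1,(\sigma_lx)^{-2}\}.$$
Also $\sum_ap_a\min\{1,(\sigma p_a)^{-2}\}\le r/\sigma$. Unrolling the recursion, we get
$$m_l\le4^{-l}+\frac r{\sigma_l}+14g\sum_{i=1}^lm_{i-1}\Big(4^{i-l}+\frac r{\sigma_l}\Big).$$
Equation (11) holds for $l=0$. For $l\le\Lambda$, induction and $m_{i-1}\le1$ bound the right side by $(2+168g+14g\Lambda)\,r/\sigma_l\le3r/\sigma_l$.

### 3. Estimation and total copy requirement

Put
$$G_l=\mathbb E_\xi\operatorname{tr}\Big[\rho\prod_{j=1}^lH(\sigma_j\rho)\Big],\qquad\phi(u)=\prod_{j\ge0}H(2^{-j}u).$$
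We have $1-\phi(u)\le3u^2$ and $\phi(u)\le\min\{1,u^{-2}\}$. Hence $c_\phi=\int_0^\infty(\phi(u)-\mathbf 1_{u<1})\,du/u$ is a finite universal constant, and for $0<x\le1$,
$$\int_b^\infty\phi(\sigma x)\frac{d\sigma}\sigma=\log\frac1{bx}+c_\phi+O(b^2).$$

The product in $G_l$ differs from $\phi(\sigma_l\rho)$ by at most $3b^2$, and $\sigma_l$ is log-uniform on $[2^{l-1}b,2^lb]$. After averaging over the eigenvalues, the range $\sigma>2^\Lambda b$ contributes at most $rb$. Therefore
$$S(\rho)=\log2\sum_{l=1}^\Lambda G_l+\log b-c_\phi+O(rb+\Lambda b^2).$$
The error is below $\varepsilon/2$ for large $C_0$.

To estimate $G_l$, end a run after stage $l$. Return its accumulated sign times $e^{14gl}$ if it passed, and zero otherwise. This is unbiased. By Eq. (11), its second moment is $O(q_l)$, where $q_l=\min\{1,r/(2^lb)\}$. Its expected copy number is
$$1+O\Big(\mathbb E_\xi\sum_{i\le l}m_{i-1}\,(g+\sigma_i^2/g)\Big)=O(1+\Lambda r\,2^lb).$$

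Average $\lceil C_1\Lambda q_l/\varepsilon^2\rceil$ independent runs for each $l$. For a large constant $C_1$, the total statistical error is below $\varepsilon/2$ with probability $0.9$. Since $q_l\,r\,2^lb\le r^2$ and $2^lb\le2/b$, each level uses $O(\Lambda^2r^2/\varepsilon^2)$ copies on average. Summing over the $\Lambda$ levels, and aborting at ten times this bound, proves Theorem 8. ∎
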